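\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\Vio}{\operatorname{Violation}}
\newcommand{\mv}{\mathsf{m}}
\newcommand{\bd}{\bar d}

\title{The Price of Multimodality: Quantile Primal-Dual Policy Optimization under Unknown Noise}
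\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study constrained convex Markov decision processes with dynamics $s_{h+1}=W^*\phi_h(s_h,a_h)+\epsilon_h$, where both $W^*$ and the law of the noise are unknown. The noise may have atoms, narrow spikes and heavy tails. The features and costs may be discontinuous, and the system need not be stable. We show that the regret attainable in polynomial time is governed by a single shape constant $K$ of the noise, which is at most $k$ for any mixture of $k$ products of unimodal laws. Our algorithm, \underline{Q}uantile \underline{P}rimal-\underline{D}ual \underline{P}olicy \underline{O}ptimization (QPDPO), solves linear programs and calls an ordinary planner for a known model. Over $T$ episodes, its regret and constraint violation are at most $K\sqrt T$ times a polynomial in the dimensions, the horizon, the number of bits of precision and $\log T$. Conversely, under the Learning with Errors assumption, every polynomial-time learner has regret at least $\min\{T,K\sqrt T\}$ divided by a fixed polynomial in the dimension. This holds with two actions, three steps and a known noise law. An exponential-time learner has regret $\widetilde O(\sqrt{dT})$ on the same instances, so the dependence on $K$ there is purely computational.
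\end{abstract}

\section{Introduction}

A constrained convex Markov decision process (MDP) asks for a policy that minimizes a convex function of its expected features, subject to a convex constraint. Multi-objective control, apprenticeship learning and chance-constrained control all have this form. \citet{li2023double} proved that such problems can be learned with $\sqrt T$ regret and violation in the Kernelized Nonlinear Regulator (KNR) of \citet{kakade2020}. Their theorem assumes isotropic Gaussian noise of known variance. It also assumes an oracle that optimizes jointly over policies and a confidence set of models.

The Gaussian assumption matters most in the presence of constraints. The probability of entering an unsafe region depends on the whole law of the noise, and disturbances such as impacts, packet losses and integer demands are far from Gaussian. The assumption is also essential to the analysis, where it turns a small error in $W^*$ into a small error in total variation. For general sub-Gaussian noise, the usual substitute is Lipschitz continuity of the value function, which can cost a factor exponential in the horizon \citep{curi2020,sukhija2023}. An efficient learner for non-Gaussian noise faces three difficulties.
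\begin{enumerate}[(i)]
\item Least squares is too inaccurate. If $\epsilon=\pm1$, its error is of order $T^{-1/2}$, and every small nonzero error gives a model at total variation distance one from the truth. The accuracy needed depends on the finest scale of a noise law that is not known.
\item The noise law is nonparametric. In general it cannot be estimated in total variation at the rate $T^{-1/2}$.
\item Likelihoods of multimodal laws are not concave, so even a known noise law does not give an efficient estimator.
\end{enumerate}
This leads to the following question.
\begin{center}
\textit{What regret can a polynomial-time learner achieve when the noise is unknown and not Gaussian?}
\end{center}
We answer it in terms of the \emph{shape constant} $K$. This constant compares the effect of a shift on the noise law in total variation with its effect on the marginal distribution functions. It is insensitive to the scale of the noise, and it is at most the number of unimodal product components in a mixture.
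\begin{itemize}
\item For (i), we run weighted quantile regression at a grid of quantile levels. The fit is most accurate where the noise is most concentrated. We find such a level by tilting each linear program in a few directions and selecting the level whose solution moves least.
\item For (ii), we never estimate a density. We move past transitions to the current feature vector and plan in the resulting empirical model. Optimism is obtained from a stopping probability, so an ordinary planner is enough.
\item For (iii), we show that the factor $K$ lost by this convex method is lost by every efficient method, unless the Learning with Errors (LWE) problem is easy.
\end{itemize}
Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore identify
\[
\min\{T,\,K\sqrt T\}
\]
as the best regret attainable in polynomial time, up to fixed polynomials in the dimensions, horizon and precision. To our knowledge, this is the first efficient guarantee with polynomial dependence on the horizon for KNRs with unknown atomic or sharply multimodal noise. We also know of no earlier computational lower bound for this model that matches an algorithm. We do not optimize the polynomial factors. For Gaussian noise they are larger than those of \citet{li2023double}.

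\subsection{Related Works}

\textbf{Convex and constrained MDPs.} Reducing a convex objective to a sequence of linear costs is standard \citep{agrawal2014,zahavy2021}. \citet{li2023double}, our starting point, combine this reduction with Lagrangian duality and function approximation. Recent work treats concave utilities in linear MDPs \citep{lin2026} and constraints in low-rank MDPs \citep{zhou2026}. Our dual update is a variant of the same reduction. The new parts are the primal learner and the lower bound.

\smallskip\noindent\textbf{Online nonlinear control.} \citet{kakade2020} proved $\sqrt T$ regret for Gaussian KNRs. Under Gaussian noise, optimistic planning can be replaced by bonuses or randomized rewards \citep{song2021pcmlp,wang2023}. \citet{li2022score} allow parametric exponential families. For sub-Gaussian noise, the bounds of \citet{osband2014}, \citet{curi2020} and \citet{sukhija2023} pay for a Lipschitz constant of the value function or of the whole trajectory; see also \citet{nabail2026}. Reusing observed disturbances is the basis of hindsight learning when the dynamics are known \citep{sinclair2023}. Our stopping rule is a graded form of R-max \citep{brafman2002}.

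\smallskip\noindent\textbf{Regression with unknown noise.} Quantile regression is due to \citet{koenker1978}, and \citet{zou2008} combine several levels. Related ideas give efficient regression under oblivious outliers \citep{dorsi2021,diakonikolas2023}. We need error bounds at new points, under an adaptive design, at an unknown scale. To obtain them we borrow uncertainty weights from \citet{he2022} and levels of accuracy from \citet{auer2002} and \citet{zhao2023}.

\smallskip\noindent\textbf{Computational lower bounds.} Statistical-computational gaps in reinforcement learning are known for linear value functions \citep{kane2022} and block MDPs \citep{golowich2024}. LWE \citep{regev2009} is a familiar source of hardness for periodic structure \citep{bruna2021,song2021periodic}. \citet{bootle2018} showed that least squares solves LWE without modular reduction once there are enough samples. Our construction uses a wide noise envelope to hide the modular reduction until about that many samples have been seen.

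\subsection{Notations}

We write $[m]=\{1,\dots,m\}$, $(x)_+=\max\{x,0\}$ and $\|x\|_\Lambda=(x^\top\Lambda x)^{1/2}$. For a law $\nu$ on $\RR^n$ and $u\in\RR^n$, we denote by $\nu_u$ the law of $\epsilon+u$ with $\epsilon\sim\nu$. The total variation distance $\TV$ takes values in $[0,1]$. The letters $C,C_0,C_1$ and the symbol $O(\cdot)$ refer to absolute constants, and $\widetilde O(\cdot)$ also hides logarithms.

\section{Background}

This section defines the model, the performance measures and the class of noise laws.

\subsection{MDP Setting}

The state space is $\RR^n$. The action set $\cA$ is finite, and its size does not enter the regret bounds. There are $T\ge2$ episodes. Each starts from a fixed state $s_1$ and has $H$ observed transitions
\begin{equation}\label{eq:dynamics}
s_{h+1}=W^*\phi_h(s_h,a_h)+\epsilon_h,\qquad h\in[H].
\end{equation}
Each $\epsilon_h$ has law $\nu$ and is independent of the past. The measurable features $\phi_h:\RR^n\times\cA\to\RR^d$ are known, while $W^*\in\RR^{n\times d}$ and $\nu$ are unknown. We normalize by $\|\phi_h\|_2\le1$ and $\|W^*\|_2\le1$. For a bounded function $V$ and $z\in\RR^d$, let
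\[
\PP V(z)=\EE_{\epsilon\sim\nu}\,V(W^*z+\epsilon).
\]

\subsection{Constrained Convex MDP}

Let $\psi_h:\RR^n\times\cA\to\RR^d$ be known and measurable, with $\|\psi_h\|_2\le B$. A policy $\pi$, possibly randomized and history dependent, has the embedding
\[
\Psi^\pi=\big(\EE_\pi[\psi_h(s_h,a_h)]\big)_{h\in[H]}\in\RR^{dH}.
\]
Its norm is at most $R:=B\sqrt H$. Given convex $1$-Lipschitz functions $f,g:\RR^{dH}\to\RR$, let $\pi^*$ solve
\begin{equation}\label{eq:problem}
\min_\pi f(\Psi^\pi)\quad\text{s.t.}\quad g(\Psi^\pi)\le0 .
\end{equation}
If the learner plays $\pi^1,\dots,\pi^T$, let $\widehat\pi$ draw one of them uniformly at the start of an episode. Following \citet{li2023double}, we measure
\[
\Reg(T)=T\big(f(\Psi^{\widehat\pi})-f(\Psi^{\pi^*})\big),\qquad \Vio(T)=T\,g(\Psi^{\widehat\pi}).
\]
For linear $f$ and no constraint, this is the usual cumulative regret.

\begin{assumption}[Slater Point]\label{ass:slater}
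Some policy $\pi'$ has $g(\Psi^{\pi'})\le-\varsigma<0$. The learner knows a number $\Gamma\ge\max\{1,2R/\varsigma\}$.
\end{assumption}

\subsection{The Noise Model}

For a coordinate $c\in[n]$ and a length $u\ge0$, define the concentration function
\[
Q_c(u)=\sup_{x\in\RR}\ \nu\big(\{\epsilon: x<\epsilon_c\le x+u\}\big).
\]
It is nondecreasing and subadditive, and $Q_c(0)=0$. It equals the Kolmogorov distance between the $c$-th marginal and its shift by $u$.

Our first assumption fixes the numerical precision. The bounds are polynomial in the number $b$ of bits, so the noise may have structure at exponentially small and exponentially large scales.

\begin{assumption}[Precision]\label{ass:precision}
The learner knows an integer $b\ge1$ with the following properties, where $\rho=4^{-b}$. The features take values in $\cX=\{z\in2^{-b}\ZZ^d:\|z\|_2\le1\}$, and $\nu(\|\epsilon\|_\infty>2^b)\le1/(5\sqrt T)$. In addition, one of two conditions holds.
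\begin{itemize}
\item \emph{Digital case:} the entries of $W^*$ lie in $2^{-b}\ZZ$.
\item \emph{Diffuse case:} $Q_c(\rho)\le1/(5\sqrt T)$ for every $c\in[n]$.
\end{itemize}
\end{assumption}

Real-valued features are treated in Corollary~\ref{cor:real}. The second assumption introduces the main parameter.

\begin{assumption}[Shape Constant]\label{ass:shape}
The learner knows $K\ge1$ such that
\begin{equation}\label{eq:shape}
\TV(\nu,\nu_u)\le K\sum_{c=1}^nQ_c(|u_c|)
\end{equation}
for all $u\in\rho\ZZ^n$ in the digital case, and for all $u\in\RR^n$ in the diffuse case.
\end{assumption}

\begin{lemma}[Examples]\label{lem:examples}
Point masses and unimodal densities on $\RR$ satisfy \eqref{eq:shape} with $K=1$. In the digital case, so do unimodal mass functions on $\rho\ZZ$. If finitely many laws satisfy \eqref{eq:shape} with constants $K_1,K_2,\dots$, then their product satisfies it with $\max_kK_k$. If they have the same dimension, every mixture of them satisfies it with $\sum_kK_k$.
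\end{lemma}
\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

For example, independent Gaussian, uniform, Cauchy or Gamma coordinates give $K=1$, whatever their parameters. Any law on $k$ points of $\RR^n$ gives $K\le k$. The same is true of any mixture of $k$ Gaussians with diagonal covariances, whatever its weights, means and variances.

\section{Main Algorithm}

QPDPO has three parts. A dual update chooses a linear cost, an estimator moves past transitions to new feature vectors, and a planner solves the resulting model. For a confidence level $\delta\in(0,1)$ we use the parameters
\begin{equation}\label{eq:params}
\begin{gathered}
\iota=b+\log(ndHT/\delta),\qquad \bd=d+1,\qquad D=C_0\bd\iota,\qquad \kappa=4\sqrt{\bd D},\qquad \lambda=64^{-b},\\
L=\lceil\log_4T\rceil,\qquad J_\ell=2^{\ell+1},\qquad \alpha_\ell=1/(32\kappa J_\ell)\quad(\ell\in[L]),\\
G=125Kn\kappa,\qquad \zeta=C_1\big(Knd^{5/2}+\sqrt{dH}\big)\iota^2 .
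\end{gathered}
\end{equation}
Here $C_0$ is sufficiently large, and $C_1$ is sufficiently large given $C_0$. Note that $J_\ell\le4\sqrt T$.

\subsection{Reformulation: An Exact Penalty}

Define the convex $1$-Lipschitz function $F=(f+2\Gamma(g)_+)/(3\Gamma)$. It is enough to minimize $F$.

\begin{lemma}[Exact Penalty]\label{lem:penalty}
Under Assumption~\ref{ass:slater}, if $T(F(\Psi^{\widehat\pi})-F(\Psi^{\pi^*}))\le E$, then $\Reg(T)\le3\Gamma E$ and $\Vio(T)\le3E$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

For $\|\Psi\|_2\le R$ we have $F(\Psi)=\min_{\|\mu\|_2\le R}\max_{\|\theta\|_2\le1}\{F(\mu)+\theta\cdot(\Psi-\mu)\}$. We update $\theta$ and $\mu$ by projected gradient steps. In episode $t$, the policy then faces the linear costs
\begin{equation}\label{eq:cost}
c^t_h(s,a)=\theta^t_h\cdot\psi_h(s,a)/R,\qquad\text{which satisfy}\qquad\sum_{h=1}^H\|c_h^t\|_\infty\le1 .
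\end{equation}

\subsection{Estimation: Tilted Quantile Regression}

Number the transitions in the order in which they occur. Transition $i$ has feature vector $z_i$ and next state $y_i$. Put $x_i=(z_i,1)\in\RR^{\bd}$.

Each level $\ell\in[L]$ keeps a matrix $\Lambda_\ell$, initially $\lambda I$, and a list of weighted transitions. We say that level $\ell$ \emph{covers} $z$ if $\|(z,1)\|_{\Lambda_\ell^{-1}}\le\alpha_\ell$. A level stores only transitions that it does not yet cover. It weights them so that no single transition has a large influence.

\begin{algorithm}[ht]
\caption{Tilted Quantile Regression}\label{alg:tqr}
\begin{algorithmic}[1]
\FOR{each level $\ell\in[L]$}
\FOR{each new transition $i$, in order}
\IF{level $\ell$ does not cover $z_i$}
\STATE Let $\omega_i<1$ be the largest power of two with $\omega_i\|x_i\|_{\Lambda_\ell^{-1}}\le\alpha_\ell$.
\STATE Store $i$ at level $\ell$ with weight $\omega_i$, and set $\Lambda_\ell\leftarrow\Lambda_\ell+\omega_i^2x_ix_i^\top$.
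\ENDIF
\ENDFOR
\STATE Choose $v_1,\dots,v_{\bd}$ with $\Lambda_\ell/4\preceq\sum_kv_kv_k^\top\preceq\Lambda_\ell$, and let $\cV=\{\pm v_1,\dots,\pm v_{\bd}\}$.\label{line:tilts}
\FOR{each coordinate $c\in[n]$}
\STATE Solve \eqref{eq:lp} for all $j\in\{2,\dots,J_\ell-2\}$ and $v\in\cV$.
\STATE Let $\hat\jmath$ minimize $\operatorname{diam}_j=\max_{v,v'\in\cV}\|\beta_{j,v}-\beta_{j,v'}\|_{\Lambda_\ell}$.
\STATE Let row $c$ of $\widehat W_\ell$ be the first $d$ entries of $\beta_{\hat\jmath,v_1}$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

For fixed $\ell$ and $c$, the quantile loss at $\tau=j/J_\ell$ is
\[
\cL_j(\beta)=\sum_{i\text{ stored at level }\ell}\omega_i\Big(\tau\,(y_{i,c}-\beta\cdot x_i)+(\beta\cdot x_i-y_{i,c})_+\Big).
\]
Algorithm~\ref{alg:tqr} solves the linear programs
\begin{equation}\label{eq:lp}
\beta_{j,v}\in\operatorname*{argmin}_{\|\beta\|_\infty\le2^b}\ \big\{\cL_j(\beta)-\kappa\,v\cdot\beta\big\}.
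\end{equation}

The \emph{depth} $\ell(z)\in\{0,\dots,L\}$ is the largest $\ell$ such that all of the levels $1,\dots,\ell$ cover $z$. Depths never decrease as data arrive. With $\widehat W_0=0$, we estimate the displacement $W^*(z-z')$ by
\begin{equation}\label{eq:move}
\mv(z,z')=\operatorname{round}_\rho\Big(\widehat W_{\min\{\ell(z),\ell(z')\}}\,(z-z')\Big).
\end{equation}
Here each coordinate is rounded to the nearest multiple of $\rho$, with ties rounded down. We write $\ell_t$ and $\mv_t$ for these functions at the start of episode $t$.

\subsection{Solution: Planning with Past Transitions}

At the start of episode $t\ge2$ there are $HN$ transitions, where $N=t-1$. Split them into the blocks
\[
I_h=\{(H-h)N+1,\dots,(H-h+1)N\},\qquad h\in[H].
\]
Thus later steps use earlier data. The model $\cM^t$ is the following MDP. At step $h$, action $a$ in state $s$ costs $c_h^t(s,a)$. With $z=\phi_h(s,a)$, the episode then stops with probability
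\begin{equation}\label{eq:stop}
p_t(z)=\min\big\{1,\ 4G\,2^{-\ell_t(z)}+\zeta/\sqrt{t-1}\big\},
\end{equation}
at an additional cost of $-2$. Otherwise the next state is $y_i+\mv_t(z,z_i)$, with $i$ uniform in $I_h$. The optimal values of $\cM^t$ satisfy $V^t_{H+1}=0$ and
\begin{equation}\label{eq:bellman}
\begin{gathered}
V_h^t(s)=\min_{a\in\cA}\Big\{c_h^t(s,a)+(1-p_t(z))\,\widehat\PP_h^tV^t_{h+1}(z)-2p_t(z)\Big\},\qquad z=\phi_h(s,a),\\
\widehat\PP^t_hV(z)=\frac1N\sum_{i\in I_h}V\big(y_i+\mv_t(z,z_i)\big).
\end{gathered}
\end{equation}

\begin{assumption}[Planner]\label{ass:planner}
Given the fully specified model $\cM^t$ and a pair $(h,s)$, an oracle returns a minimizing action in \eqref{eq:bellman}.
\end{assumption}

\begin{algorithm}[ht]
\caption{Quantile Primal-Dual Policy Optimization}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $\theta^1=\mu^1=0$, and let $\pi^1$ be any policy.
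\FOR{$t=1,\dots,T$}
\STATE If $t\ge2$, let $\pi^t$ be the planner's policy for $\cM^t$.
\STATE Run $\pi^t$ and record $\widehat\Psi^t=(\psi_h(s_h^t,a_h^t))_{h\in[H]}$.
\STATE Let $\theta^{t+1}$ be the projection of $\theta^t+(\widehat\Psi^t-\mu^t)/(2R\sqrt T)$ onto the unit ball.
\STATE Let $\mu^{t+1}$ be the projection of $\mu^t-R\,(\partial F(\mu^t)-\theta^t)/(2\sqrt T)$ onto the ball of radius $R$.
\STATE Pass the $H$ new transitions to Algorithm~\ref{alg:tqr}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each episode requires $O(nd\sqrt T)$ linear programs of polynomial size, one subgradient $\partial F$, and $H$ calls to the planner. The weights and the matrices $\Lambda_\ell$ are rational with $O(\iota)$ bits per entry. Line~\ref{line:tilts} of Algorithm~\ref{alg:tqr} is implemented by an $LDL^\top$ factorization in which the square roots of the diagonal are rounded down to powers of two. The constants in \eqref{eq:params} can be increased to make $\kappa$ and $\zeta$ integers. Computing the gradient steps to relative accuracy $T^{-2}$ changes the bounds only by a constant factor. Hence, when the states and the known functions can be read and evaluated in polynomial time, QPDPO runs in polynomial time apart from the planner. For constant $H$ and $|\cA|$ no oracle is needed, because the recursion \eqref{eq:bellman} has at most $(|\cA|T)^H$ leaves.

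\section{Theoretical Results}

We first state the guarantee for QPDPO and then the matching lower bound.

\subsection{Analysis of the Algorithm}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{ass:slater}, \ref{ass:precision}, \ref{ass:shape} and~\ref{ass:planner} hold. With probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
\begin{align*}
\Reg(T)&\le C\,\Gamma BH^{3/2}\big(Knd^{5/2}+\sqrt{dH}\big)\,\iota^2\sqrt T,\\
\Vio(T)&\le C\,BH^{3/2}\big(Knd^{5/2}+\sqrt{dH}\big)\,\iota^2\sqrt T,
\end{align*}
where $\iota=b+\log(ndHT/\delta)$.
\end{theorem}

The theorem assumes no continuity of $\phi_h$ or $\psi_h$. It assumes no moments, symmetry or density for $\nu$.

\subsection{Proof Sketch of Theorem~\ref{thm:upper}}

The central lemma bounds the estimation error in units of the noise's own concentration function. Its right side does not depend on $\nu$, so the learner can use it without knowing the scale of the noise.

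\begin{lemma}[Estimation Error]\label{lem:estimation}
Under Assumption~\ref{ass:precision}, with probability at least $1-\delta/4$, the following holds for all $t\ge2$, $z,z'\in\cX$ and $c\in[n]$. The error $e=\mv_t(z,z')-W^*(z-z')$ satisfies
\[
Q_c(|e_c|)\le125\kappa\,2^{-\min\{\ell_t(z),\ell_t(z')\}} .
\]
Under Assumption~\ref{ass:shape}, it follows that $\TV(\nu,\nu_e)\le G\,2^{-\min\{\ell_t(z),\ell_t(z')\}}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:estimation}.
\end{proof}

The first inequality does not use Assumption~\ref{ass:shape}. The constant $K$ enters the analysis only in the passage to total variation. Next, few of the visited feature vectors can have small depth. Write $z_h^t=\phi_h(s_h^t,a_h^t)$ and $N_0=17LD(32\kappa)^2$.

\begin{lemma}[Counting]\label{lem:count}
Level $\ell$ stores at most $D/\alpha_\ell^2$ transitions. Moreover, for every $t$ and every set $I$ of at most $T$ transitions observed before episode $t$,
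\[
\sum_{i\in I}4^{-\ell_t(z_i)}\le N_0 .
\qquad\text{Also,}\qquad
\sum_{t=1}^T\max_{h\in[H]}4^{-\ell_t(z_h^t)}\le N_0 .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:estimation}.
\end{proof}

The empirical model need not be close to the true one in total variation. It is nevertheless accurate on its own value functions, because the samples that define $V^t_{h+1}$ precede the block $I_h$.

\begin{lemma}[Simulation Lemma]\label{lem:simulation}
With probability at least $1-\delta/2$, for all $t\ge2$, $h\in[H]$ and $z\in\cX$,
\[
\big|\widehat\PP_h^tV_{h+1}^t(z)-\PP V_{h+1}^t(z)\big|\le4G\,2^{-\ell_t(z)}+\zeta/\sqrt{t-1}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

By Lemma~\ref{lem:simulation}, the stopping rule makes $\cM^t$ optimistic. By Lemma~\ref{lem:count}, the stopping probabilities along the actual trajectories sum to $O(H\zeta\sqrt T)$. Adding the regret of the two gradient updates gives the following bound.

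\begin{lemma}[Penalized Regret]\label{lem:penalized}
For every fixed policy $\pi$, with probability at least $1-\delta$,
\[
T\big(F(\Psi^{\widehat\pi})-F(\Psi^\pi)\big)\le CRH\zeta\sqrt T .
\]
\end{lemma}\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Taking $\pi=\pi^*$ and applying Lemma~\ref{lem:penalty} proves Theorem~\ref{thm:upper}.

\subsection{A Matching Computational Lower Bound}

We use the standard decisional LWE assumption with polynomial modulus. For its relation to worst-case lattice problems, see \citet{regev2009} and \citet{brakerski2013}. A quantity is \emph{negligible} if it is $d^{-\omega(1)}$.

\begin{assumption}[LWE]\label{ass:lwe}
There are an efficiently computable power of two $q=q(d)\ge8$, bounded by a fixed polynomial in $d$, and an efficiently samplable law $\chi$ on $\ZZ\cap[-q/8,q/8]$ with the following property. Let $\mathbf w$ be uniform in $\ZZ_q^{d-1}$. Consider polynomially many pairs
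\[
(\mathbf u,\ \mathbf w\cdot\mathbf u+e\bmod q),
\]
with all $\mathbf u$ uniform in $\ZZ_q^{d-1}$ and all $e\sim\chi$ drawn independently. No randomized polynomial-time algorithm distinguishes these pairs from independent uniform pairs with non-negligible advantage.
\end{assumption}

\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{ass:lwe} holds. Let $K=K(d)\ge2$ and $T=T(d)\ge2$ be any efficiently computable, polynomially bounded integer functions. There is a family of instances with $n=d$, $H=3$, $|\cA|=2$, $B=1$, a linear objective and no active constraint. It satisfies Assumption~\ref{ass:precision} with $b=O(\log(dT))$ and Assumption~\ref{ass:shape} with constant $K$. All of its members have the same known noise law, and the following hold.
\begin{enumerate}[(i)]
\item For every polynomial-time learner and all sufficiently large $d$, some member has
\[
\EE\,\Reg(T)\ge\frac{\min\{T,\,K\sqrt T\}}{1000\,dq^2}.
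\]
\item An exponential-time learner has $\EE\,\Reg(T)\le\sqrt{Td\log q}$ on every member.
\end{enumerate}
\end{theorem}

On this family QPDPO runs in polynomial time without an oracle, and its expected regret is $\widetilde O(d^{7/2}K\sqrt T)$. The two bounds differ by a fixed polynomial in $d$, while $K$ and $T$ can be arbitrarily large powers of $d$. In particular, for no $\gamma>0$ can an efficient learner guarantee regret $\operatorname{poly}(n,d,H,b)\,K^{1-\gamma}\sqrt T$.

\subsection{Proof Sketch of Theorem~\ref{thm:lower}}

The first transition reveals a random vector $\mathbf u$. The better of the two actions is determined by $\mathbf w\cdot\mathbf u\bmod q$. One coordinate of the noise has a periodic pattern of relative weight $\eta$, under a smooth envelope about $M$ periods wide. Its shape constant is $O(1+\eta qM)$. When $M$ is of order $dq\sqrt T$, the envelope hides how many times $\mathbf w\cdot\mathbf u$ wraps around modulo $q$. The whole interaction can then be simulated from LWE pairs. An efficient learner therefore loses a constant fraction of $\eta$ in each episode, and $\eta T$ is of order $K\sqrt T/(dq^2)$. Appendix~\ref{app:lower} gives the proof.

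\subsection{Applications to Concrete Examples}

Since $\psi_h$ may be discontinuous, it may contain indicators of unsafe sets. Theorem~\ref{thm:upper} therefore covers chance constraints under every noise law in Lemma~\ref{lem:examples}. For noise with a bounded density, the features need not lie on a grid.

\begin{corollary}[Real-Valued Features]\label{cor:real}
Let $\phi_h$ be any measurable features with $\|\phi_h\|_2\le1$. Let $\nu$ be an unknown mixture of at most $K$ products of unimodal densities. Suppose that a known $S\ge2$ bounds every marginal density and satisfies $\nu(\|\epsilon\|_\infty>S)\le1/(5\sqrt T)$. Run QPDPO on the features truncated to
\[
b=\big\lceil\log_2\big(5KnS\sqrt d\,TH/\delta\big)\big\rceil
\]
bits. Under Assumptions~\ref{ass:slater} and~\ref{ass:planner}, the bounds of Theorem~\ref{thm:upper} hold with probability at least $1-2\delta$.
\end{corollary}
\begin{proof}
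See Appendix~\ref{app:upper}.
\end{proof}

Gaussian noise of unknown variance is the case $K=1$. For a second example, take the noise $\frac12N(-1,\sigma^2)+\frac12N(1,\sigma^2)$ with $\sigma$ small. Least squares needs on the order of $\sigma^{-2}$ samples before its error falls below the width of a mode. The bound of Corollary~\ref{cor:real} has $K=2$ and depends on $\sigma$ only through $\log(1/\sigma)$.

\section{Conclusion}

Constrained convex MDPs with linearly parameterized dynamics can be learned efficiently without Gaussian noise and without optimistic planning. Quantile regression and an ordinary planner give regret and violation of order $K\sqrt T$. Under LWE, this regret is optimal in $K$ and $T$ among polynomial-time learners. We have not determined the best dependence on the dimensions and the horizon, and our algorithm needs an upper bound on $K$. The lower bound concerns the full class of Assumption~\ref{ass:shape}. For the smaller class of mixtures with $K$ unimodal components, a better rate may be possible when $T$ is much larger than $K^2$.

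\appendix

\section{Proofs of Lemmas~\ref{lem:examples} and~\ref{lem:penalty}}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:examples}]
A point mass has $Q(u)=1$ for every $u>0$. A unimodal density equals $\int_0^\infty\one_{I_r}\,dr$, where its superlevel sets $I_r$ are nested intervals. The triangle inequality gives
\[
\TV(\nu,\nu_u)\le\int_0^\infty\min\{|u|,|I_r|\}\,dr .
\]
By nestedness there is an interval of length $|u|$ that, up to endpoints, contains each shorter $I_r$ and is contained in each of the others. Its mass equals the right side, which is therefore at most $Q(|u|)$. The same argument applies to intervals of $\rho\ZZ$ and shifts in $\rho\ZZ$.

The claim for products follows from the subadditivity of $\TV$ over independent factors. Finally, let $\nu=\sum_kw_k\nu^k$, and let $Q^k_c$ be the concentration functions of $\nu^k$. Then $w_kQ^k_c\le Q_c$, so
\[
\TV(\nu,\nu_u)\le\sum_kw_kK_k\sum_cQ_c^k(|u_c|)\le\Big(\sum_kK_k\Big)\sum_cQ_c(|u_c|).\qedhere
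\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:penalty}]
Let $v=(g(\Psi^{\widehat\pi}))_+$. The hypothesis says that $\Reg(T)+2\Gamma Tv\le3\Gamma E$, which gives the first claim. Now mix $\widehat\pi$ with $\pi'$, giving weight $v/(v+\varsigma)$ to $\pi'$. By convexity of $g$, this policy is feasible. Its embedding is within $2Rv/\varsigma\le\Gamma v$ of $\Psi^{\widehat\pi}$. Hence $\Reg(T)\ge-\Gamma Tv$, and so $Tv\le3E$.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:estimation} and~\ref{lem:count}}\label{app:estimation}

We begin with the counting lemma, which is deterministic.

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Since $\|x_i\|_2^2\le2$, we have $\det\Lambda_\ell\le(\lambda+2TH)^{\bd}$. A stored transition has $\omega_i\|x_i\|_{\Lambda_\ell^{-1}}>\alpha_\ell/2$ just before it is added. It therefore multiplies the determinant by at least $1+\alpha_\ell^2/4\ge e^{\alpha_\ell^2/8}$. The number of stored transitions is thus at most
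\[
8\bd\log(1+2TH/\lambda)/\alpha_\ell^2\le D/\alpha_\ell^2 .
\]

Suppose that a transition has depth $\ell-1<L$ just before it is processed. Then it is stored at level $\ell$. Depths do not decrease, so
\[
\sum_{i\in I}4^{-\ell_t(z_i)}\le\sum_{\ell=1}^L4^{-(\ell-1)}\frac D{\alpha_\ell^2}+T4^{-L}\le16LD(32\kappa)^2+1\le N_0 .
\]
Similarly, suppose that $\min_h\ell_t(z_h^t)=\ell-1<L$. Then level $\ell$ stores at least one transition from episode $t$. Otherwise $\Lambda_\ell$ would not change during that episode, and the uncovered transition would be stored. The same sum now proves the last inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:estimation}]
The claims are trivial if the minimum depth is zero. Fix a level $\ell\ge1$ and a coordinate $c$, and drop these subscripts from $\Lambda_\ell$, $\alpha_\ell$, $J_\ell$ and $Q_c$. All sums over $i$ range over the transitions currently stored at this level. Write $\tilde x_i=\omega_ix_i$. Since $\Lambda$ only grows,
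\begin{equation}\label{eq:leverage}
\Lambda=\lambda I+\sum_i\tilde x_i\tilde x_i^\top,\qquad\|\tilde x_i\|_{\Lambda^{-1}}\le\alpha .
\end{equation}
Whether transition $i$ is stored, and with what weight, depends only on $z_1,\dots,z_i$. Both are therefore determined before its noise is drawn.

Let $\xi:(0,1)\to\RR$ be the quantile function of the $c$-th noise coordinate. After enlarging the probability space, we can write this coordinate of the $i$-th noise vector as $\xi(U_i)$, where $U_i$ is uniform on $(0,1)$ and independent of the past. Let $w^*$ be row $c$ of $W^*$. For $2\le j\le J-2$, define
\[
\beta_j^*=\big(w^*,\xi(j/J)\big),\qquad \sigma_j=\xi\big((j+1)/J\big)-\xi\big((j-1)/J\big),\qquad\sigma=\min_j\sigma_j .
\]
The tail condition and $1/J>1/(5\sqrt T)$ give $|\xi(j/J)|\le2^b$. Hence $\beta_j^*$ is feasible in \eqref{eq:lp}.

\medskip\noindent\textbf{Step 1: the smallest spacing.} We claim that
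\begin{equation}\label{eq:spacing}
Q(\sigma)\le3/J .
\end{equation}
Otherwise, for some $x$, the set $\{u\in(0,1):x<\xi(u)\le x+\sigma\}$ is an interval of length greater than $3/J$. It then contains three consecutive points $(j-1)/J$, $j/J$, $(j+1)/J$. This gives $\sigma_j<\sigma$, a contradiction.

\medskip\noindent\textbf{Step 2: expansion of the loss.} Fix $j$. Put $\tau=j/J$ and $r_i=\xi(U_i)-\xi(\tau)$. Then $r_i\ge0$ if $U_i>\tau$, and $r_i\le0$ otherwise. Treating these two cases separately gives, for every $\Delta\in\RR^{\bd}$,
\[
\cL_j(\beta_j^*+\Delta)-\cL_j(\beta_j^*)=S_j\cdot\Delta+\mathcal B_j(\Delta),
\]
where
\begin{align*}
S_j&=\sum_i\big(\one\{U_i\le\tau\}-\tau\big)\tilde x_i,\\
\mathcal B_j(\Delta)&=\sum_{i:U_i>\tau}\omega_i(\Delta\cdot x_i-r_i)_++\sum_{i:U_i\le\tau}\omega_i(r_i-\Delta\cdot x_i)_+ .
\end{align*}
Optimality in \eqref{eq:lp} therefore implies
\begin{equation}\label{eq:basic}
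0\le\mathcal B_j(\Delta)\le(\kappa v-S_j)\cdot\Delta\qquad\text{for }\Delta=\beta_{j,v}-\beta_j^* .
\end{equation}
Let $\one_i^+=\one\{\tau<U_i\le\tau+1/J\}$ and $\one_i^-=\one\{\tau-1/J<U_i\le\tau\}$. If either indicator is one, then $|r_i|\le\sigma_j$. Since $\omega_i\le1$, we get
\begin{equation}\label{eq:bregman}
\mathcal B_j(\Delta)\ge\sum_i\Big(\one_i^+(\Delta\cdot\tilde x_i-\sigma_j)_++\one_i^-(-\Delta\cdot\tilde x_i-\sigma_j)_+\Big).
\end{equation}

\medskip\noindent\textbf{Step 3: two uniform bounds.} Put $u_0=\alpha/(4\sqrt D)$ and $\varphi(u)=\min\{(u-u_0)_+,\alpha\}$. Define
\[
\Xi_j(\Delta)=\sum_i\Big(\one_i^+\varphi(\Delta\cdot\tilde x_i)+\one_i^-\varphi(-\Delta\cdot\tilde x_i)\Big).
\]
We show that, with probability at least $1-\delta/4$, at all times and for all $\ell,c,j$,
\begin{gather}
\|S_j\|_{\Lambda^{-1}}\le\sqrt D,\label{eq:score}\\
\Xi_j(\Delta)\ge\frac1{2J}\sum_i\varphi(|\Delta\cdot\tilde x_i|)-\alpha D-1\qquad\text{for all }\|\Delta\|_2\le\lambda^{-1/2}.\label{eq:chernoff}
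\end{gather}
There are at most $8n\sqrt T$ triples $(\ell,c,j)$. So \eqref{eq:score} follows from Lemma~\ref{lem:aux}(i), the determinant bound above and a union bound.

For fixed $\Delta$, the $i$-th term of $\Xi_j(\Delta)$ lies in $[0,\alpha]$ and has conditional mean $\varphi(|\Delta\cdot\tilde x_i|)/J$. Apply Lemma~\ref{lem:aux}(ii) at every point of a $1/(4TH)$-net of the ball of radius $\lambda^{-1/2}$. The net has at most $(12TH\lambda^{-1/2})^{\bd}=e^{O(\bd\iota)}$ points, so the union bound costs at most $\alpha D$ when $C_0$ is large. The function $\varphi$ is $1$-Lipschitz, $\|\tilde x_i\|_2\le\sqrt2$, and there are at most $TH$ terms. Passing from the net to the whole ball thus costs at most $1$. This proves \eqref{eq:chernoff}. The rest of the proof takes place on this event.

Suppose that $\|\Delta\|_\Lambda=1$ and $\lambda\|\Delta\|_2^2\le1/2$. By \eqref{eq:leverage}, we have $|\Delta\cdot\tilde x_i|\le\alpha$ and $\sum_i(\Delta\cdot\tilde x_i)^2\ge1/2$. For $0\le u\le\alpha$,
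\[
\varphi(u)\ge(u^2-4u_0^2)/(2\alpha),
\]
as one sees by separating the cases $u\le2u_0$ and $u>2u_0$. There are at most $D/\alpha^2$ stored transitions, so
\[
\sum_i\varphi(|\Delta\cdot\tilde x_i|)\ge\frac1{2\alpha}\Big(\frac12-\frac{4Du_0^2}{\alpha^2}\Big)=\frac1{8\alpha}=4\kappa J .
\]
Also $\alpha D+1\le2\sqrt D\le\kappa/2$. Hence \eqref{eq:chernoff} gives
\begin{equation}\label{eq:curvature}
\Xi_j(\Delta)\ge3\kappa/2\qquad\text{whenever }\|\Delta\|_\Lambda=1\text{ and }\lambda\|\Delta\|_2^2\le1/2 .
\end{equation}

\medskip\noindent\textbf{Step 4: a small spacing gives accurate solutions.} Let $R_0=2^{b+1}\sqrt{\bd}$ be the diameter of the box in \eqref{eq:lp}. We claim that, for every $j$ and $v$,
\begin{equation}\label{eq:accuracy}
\|\beta_{j,v}-\beta_j^*\|_\Lambda\le\sigma_j/u_0+\sqrt{2\lambda}\,R_0 .
\end{equation}
Let $\Delta=\beta_{j,v}-\beta_j^*$ and $r=\|\Delta\|_\Lambda$, and suppose that \eqref{eq:accuracy} fails. Then $\sigma_j\le ru_0$, and $\Delta/r$ satisfies the conditions in \eqref{eq:curvature}. By \eqref{eq:bregman},
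\[
\mathcal B_j(\Delta)\ge r\,\Xi_j(\Delta/r)\ge3\kappa r/2 .
\]
On the other hand, $vv^\top\preceq\Lambda$ gives $\|v\|_{\Lambda^{-1}}\le1$. So \eqref{eq:basic} and \eqref{eq:score} give $\mathcal B_j(\Delta)\le(\kappa+\sqrt D)r\le5\kappa r/4$. This is a contradiction, because $r>0$.

\medskip\noindent\textbf{Step 5: a small diameter certifies accuracy.} For any $j$, let $r=\|\beta_{j,v_1}-\beta_j^*\|_\Lambda$. Since $\sum_kv_kv_k^\top\succeq\Lambda/4$, some $v\in\cV$ satisfies $v\cdot(\beta_{j,v_1}-\beta_j^*)\le-r/(2\sqrt{\bd})$. For this $v$, inequalities \eqref{eq:basic} and \eqref{eq:score} give
\[
0\le(\kappa v-S_j)\cdot(\beta_{j,v}-\beta_j^*)\le\kappa\Big(-\frac r{2\sqrt{\bd}}+\operatorname{diam}_j\Big)+\sqrt D\,(r+\operatorname{diam}_j).
\]
Because $\kappa=4\sqrt{\bd D}$, this says that $r\le(4\sqrt{\bd}+1)\operatorname{diam}_j\le5\sqrt{\bd}\operatorname{diam}_j$. Apply this bound at $\hat\jmath$. Then bound $\operatorname{diam}_{\hat\jmath}$ by the diameter at an index that minimizes $\sigma_j$, using \eqref{eq:accuracy}. We obtain
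\[
\|\beta_{\hat\jmath,v_1}-\beta_{\hat\jmath}^*\|_\Lambda\le10\sqrt{\bd}\,\big(\sigma/u_0+\sqrt{2\lambda}\,R_0\big).
\]

\medskip\noindent\textbf{Step 6: prediction and rounding.} Take $\ell=\min\{\ell_t(z),\ell_t(z')\}$, so that level $\ell$ covers both $z$ and $z'$. Let $\hat w$ be row $c$ of $\widehat W_\ell$. The intercept cancels in $(z,1)-(z',1)$, and this vector has $\Lambda^{-1}$-norm at most $2\alpha$. Hence
\[
|(\hat w-w^*)\cdot(z-z')|\le20\kappa\sigma+20\alpha\sqrt{2\bd\lambda}\,R_0\le20\kappa\sigma+\rho/4 .
\]
The last step uses $\alpha\le1/(512\sqrt{\bd D})$, $D\ge\bd$ and $\sqrt\lambda=8^{-b}$.

In the digital case, $w^*\cdot(z-z')\in\rho\ZZ$. If $20\kappa\sigma<\rho/4$, rounding recovers this number exactly. Otherwise $|e_c|\le20\kappa\sigma+3\rho/4\le80\kappa\sigma$. In the diffuse case, $|e_c|\le20\kappa\sigma+\rho$ and $Q(\rho)\le1/J$. In both cases, subadditivity and \eqref{eq:spacing} give
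\[
Q(|e_c|)\le\frac{3(80\kappa+1)+1}J\le\frac{250\kappa}J=125\kappa\,2^{-\ell}.
\]
Finally, $e\in\rho\ZZ^n$ in the digital case. So \eqref{eq:shape} applies in both cases and gives the bound on total variation.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

By \eqref{eq:cost}, the total cost of any trajectory of $\cM^t$, from any step, lies in $[-3,1]$. Hence $V_h^t$ takes values in $[-3,1]$.

\begin{proof}[Proof of Lemma~\ref{lem:simulation}]
The functions $\ell_t$ and $\mv_t$ and the vector $\theta^t$ depend on all past data. We handle this dependence by a union bound.

Call a pair of functions $(\ell(\cdot),\mv(\cdot,\cdot))$ on $\cX$ and $\cX^2$ a \emph{pattern} if it arises from some positive definite $\Lambda_1,\dots,\Lambda_L$ and some $\widehat W_1,\dots,\widehat W_L$ with entries in $[-2^b,2^b]$. The set of patterns is deterministic. We have $|\cX|=e^{O(d\iota)}$. The set covered by one level is determined by $|\cX|$ affine inequalities in the $\bd^2$ entries of $\Lambda_\ell^{-1}$. The rounded values of one row of $\widehat W_\ell$ on $\cX-\cX$ are determined by $e^{O(d\iota)}$ affine inequalities in its $d$ entries. By Lemma~\ref{lem:aux}(iii), the logarithm of the number of patterns is $O(L(d^3+nd^2)\iota)$. Fix also a $(1/T)$-net of the unit ball of $\RR^{dH}$ with at most $(3T)^{dH}$ points.

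Now fix $t$, $h$, $z$, a pattern and a net point $\theta$. Let $V$ be the value function at step $h+1$ of the model built from this pattern and this $\theta$. It depends on the data only through the blocks $I_{h+1},\dots,I_H$, all of which precede $I_h$. For $i\in I_h$, condition on the past up to and including $z_i$. The conditional mean of $V(y_i+\mv(z,z_i))$ is then
\[
\EE_{\epsilon\sim\nu}\,V(W^*z+e^i+\epsilon),\qquad e^i=\mv(z,z_i)-W^*(z-z_i).
\]
Apply Lemma~\ref{lem:aux}(iv) and take a union bound over all the fixed choices. With probability at least $1-\delta/4$, for all of them,
\begin{equation}\label{eq:uniform}
\bigg|\frac1N\sum_{i\in I_h}\Big(V\big(y_i+\mv(z,z_i)\big)-\EE_{\epsilon\sim\nu}\,V(W^*z+e^i+\epsilon)\Big)\bigg|\le C\iota\sqrt{\frac{d^3+nd^2+dH}N}.
\end{equation}
Changing $\theta$ by $1/T$ in norm changes the total cost of every trajectory by at most $1/T$. So \eqref{eq:uniform} also holds for the realized pattern and for $V=V^t_{h+1}$, with $2/T$ added to the right side.

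It remains to remove the shifts $e^i$. On the event of Lemma~\ref{lem:estimation},
\[
\big|\EE_{\epsilon\sim\nu}\,V^t_{h+1}(W^*z+e^i+\epsilon)-\PP V^t_{h+1}(z)\big|\le4\TV(\nu,\nu_{e^i})\le4G\big(2^{-\ell_t(z)}+2^{-\ell_t(z_i)}\big).
\]
By Lemma~\ref{lem:count} and the Cauchy--Schwarz inequality, the average of $2^{-\ell_t(z_i)}$ over $I_h$ is at most $\sqrt{N_0/N}$. Finally,
\begin{equation}\label{eq:size}
G\sqrt{N_0}=O\big(Kn\kappa^2\sqrt{LD}\big)=O\big(Knd^{5/2}\iota^2\big).
\end{equation}
Thus, for large $C_1$, all terms other than $4G2^{-\ell_t(z)}$ sum to at most $\zeta/\sqrt N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:penalized}]
We work on the event of Lemma~\ref{lem:simulation}. For $t\ge2$, write
\[
Y_h^t(z)=(1-p_t(z))\,\widehat\PP_h^tV_{h+1}^t(z)-2p_t(z).
\]
Either $p_t(z)=1$, or $p_t(z)$ equals the bound in Lemma~\ref{lem:simulation}. In both cases,
\begin{equation}\label{eq:weighted}
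(1-p_t(z))\,\big|\widehat\PP_h^tV_{h+1}^t(z)-\PP V_{h+1}^t(z)\big|\le p_t(z).
\end{equation}

\medskip\noindent\textbf{Optimism.} Let $V_h^{t,*}\in[-1,1]$ be the optimal values of the true MDP with costs $c^t$. Suppose that $V_{h+1}^t\le V_{h+1}^{t,*}$. Then \eqref{eq:weighted} gives
\[
Y_h^t(z)\le(1-p_t(z))\,\PP V_{h+1}^{t,*}(z)-p_t(z)\le\PP V_{h+1}^{t,*}(z),
\]
and so $V_h^t\le V_h^{t,*}$. By backward induction, $V_1^t(s_1)\le\theta^t\cdot\Psi^\pi/R$.

\medskip\noindent\textbf{Cost of the played policy.} By \eqref{eq:weighted} and $V_{h+1}^t\le1$,
\[
\PP V_{h+1}^t(z)-Y_h^t(z)\le p_t(z)+p_t(z)\big(\PP V_{h+1}^t(z)+2\big)\le4p_t(z).
\]
The planner's action satisfies $V_h^t(s_h^t)=c_h^t(s_h^t,a_h^t)+Y_h^t(z_h^t)$. Telescoping over $h$ gives
\[
\frac{\theta^t\cdot\widehat\Psi^t}R-V_1^t(s_1)\le\sum_{h=1}^H\Big(V_{h+1}^t(s_{h+1}^t)-\PP V_{h+1}^t(z_h^t)\Big)+4\sum_{h=1}^Hp_t(z_h^t).
\]
Sum over $t\ge2$. The first terms form a martingale with increments bounded by $4$. Their sum is $O(\sqrt{TH\iota})$ with probability at least $1-\delta/4$. For the second terms, Lemma~\ref{lem:count}, the Cauchy--Schwarz inequality and \eqref{eq:size} give
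\[
\sum_{t\ge2}\sum_{h=1}^Hp_t(z_h^t)\le4GH\sqrt{N_0T}+2H\zeta\sqrt T=O(H\zeta\sqrt T).
\]
The first episode contributes at most $2R$ to the following sum. Therefore
\begin{equation}\label{eq:primal}
\sum_{t=1}^T\theta^t\cdot(\widehat\Psi^t-\Psi^\pi)=O(RH\zeta\sqrt T).
\end{equation}

\medskip\noindent\textbf{Dual updates.} Apply Lemma~\ref{lem:aux}(v) to $\theta^t$ and to $\mu^t$. This gives
\begin{align*}
\Big\|\sum_t(\widehat\Psi^t-\mu^t)\Big\|_2&\le\sum_t\theta^t\cdot(\widehat\Psi^t-\mu^t)+2R\sqrt T,\\
\sum_t\big(F(\mu^t)-\theta^t\cdot\mu^t\big)&\le\sum_t\big(F(\Psi^\pi)-\theta^t\cdot\Psi^\pi\big)+2R\sqrt T .
\end{align*}
Since $F$ is convex and $1$-Lipschitz,
\begin{align*}
TF\Big(\frac1T\sum_t\widehat\Psi^t\Big)&\le\sum_tF(\mu^t)+\Big\|\sum_t(\widehat\Psi^t-\mu^t)\Big\|_2\\
&\le TF(\Psi^\pi)+\sum_t\theta^t\cdot(\widehat\Psi^t-\Psi^\pi)+4R\sqrt T .
\end{align*}
The conditional mean of $\widehat\Psi^t$ is $\Psi^{\pi^t}$. By Lemma~\ref{lem:aux}(iv), we have $\|\sum_t\widehat\Psi^t-T\Psi^{\widehat\pi}\|_2=O(R\sqrt{T\iota})$ with probability at least $1-\delta/4$. Combining these bounds with \eqref{eq:primal} completes the proof.
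\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:real}]
Truncate each feature coordinate toward zero to a multiple of $2^{-b}$. Consider the system \eqref{eq:dynamics} with the truncated features. Since $Q_c(u)\le Su$, it satisfies the diffuse case of Assumption~\ref{ass:precision}. It satisfies Assumption~\ref{ass:shape} by Lemma~\ref{lem:examples}.

Truncation changes each coordinate of $W^*\phi_h$ by at most $\sqrt d\,2^{-b}$. By \eqref{eq:shape}, each transition law changes by at most $KnS\sqrt d\,2^{-b}\le\delta/(TH)$ in total variation. The laws of the whole interaction in the two systems are therefore within $\delta$. The two embeddings of any policy are within $2R\delta/T$. Apply Lemma~\ref{lem:penalized}, which does not use Assumption~\ref{ass:slater}, to the truncated system with the policy $\pi^*$. Then transfer the bound to the original system and apply Lemma~\ref{lem:penalty}.
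\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We identify $\ZZ_q$ with $\{0,\dots,q-1\}$ and set
\[
M=\big\lceil28dq\sqrt T\big\rceil,\qquad\eta=\min\Big\{1,\frac{K-1}{2qM}\Big\},\qquad b=\lceil\log_2(qM)\rceil .
\]
Throughout this appendix, states and noise are measured in units of $\rho=4^{-b}$, so that they are integer vectors.

\medskip\noindent\textbf{The noise.} The $d$ coordinates are independent. The first $d-1$ are uniform on $\ZZ_q$. The last is $E+qZ$, with $E$ and $Z$ independent. With probability $\eta$, the variable $E$ is a draw from $\chi$ reduced modulo $q$. Otherwise it is uniform on $\ZZ_q$. The integer $Z$ has mass function
\[
P_Z(j)=\frac{(M-|j|)_+^2}{S_M},\qquad S_M=\frac{2M^3+M}3 .
\]

We check Assumption~\ref{ass:shape}. When $E$ is uniform, $E+qZ$ has a unimodal mass function. By Lemma~\ref{lem:examples}, a nonzero integer shift $u$ therefore moves the law of the last coordinate by at most $\eta+Q_d(|u|)$ in total variation. That coordinate takes at most $2qM$ values, so $Q_d(|u|)\ge1/(2qM)$. It thus satisfies \eqref{eq:shape} with constant $1+2\eta qM\le K$. The other coordinates have constant one, and the product rule applies.

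\medskip\noindent\textbf{The instances.} Let $\cA=\{0,1\}$, $s_1=0$ and $\phi_1=\phi_3=0$. If the first $d-1$ coordinates of $s$ form a vector $\mathbf u\in\ZZ_q^{d-1}$, put $\phi_2(s,a)=2^{-b}(\mathbf u,a)$. Otherwise put $\phi_2(s,a)=0$. For $\mathbf w\in\ZZ_q^{d-1}$, let $W^*$ have last row $2^{-b}(\mathbf w,q/2)$ and all other rows zero. The norm bounds and the digital case of Assumption~\ref{ass:precision} hold by the choice of $b$.

In episode $t$, the learner sees a uniform vector $\mathbf u_t$ in $s_2$ and chooses an action $a_t$. The last coordinate of $s_3$ is then
\begin{equation}\label{eq:real}
y_t=\mathbf w\cdot\mathbf u_t+(q/2)a_t+E_t+qZ_t .
\end{equation}
Everything else that it observes is independent noise of known law. The only cost is $c(y_t)=\one\{y_t\bmod q\ge q/2\}$. We take this cost as one coordinate of $\psi_3$, let $f$ read off that coordinate, and put $g\equiv-1$.

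Let $\gamma_t=1/2-\EE[c(y_t)\mid\mathbf w,\mathbf u_t,a_t]$ be the expected gain over a fair coin. The uniform part of $E_t$ gives cost $1/2$, so $|\gamma_t|\le\eta/2$.

Suppose that $\mathbf w$ has an odd entry. Then $\mathbf w\cdot\mathbf u_t$ is uniform modulo $q$. Consider the policy that places $\mathbf w\cdot\mathbf u_t+(q/2)a_t\bmod q$ in $\{0,\dots,q/2-1\}$. The resulting point is uniform on that set. An error of size at most $q/8$ moves it out of the set with probability at most $1/4$. So the optimal policy has expected gain at least $\eta/4$. For every other $\mathbf w$, a random action has gain zero. Averaging over a uniform $\mathbf w$, we get
\begin{equation}\label{eq:gain}
\EE\,\Reg(T)\ge\big(1-2^{1-d}\big)\frac{\eta T}4-\EE\sum_{t=1}^T\gamma_t .
\end{equation}

\medskip\noindent\textbf{The envelope hides the quotient.} Write $\mathbf w\cdot\mathbf u_t+E_t=v_t+qk_t$, where $v_t\in\ZZ_q$ and $0\le k_t\le dq$. Define a second experiment, with expectation $\EE'$, in which \eqref{eq:real} is replaced by
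\[
y_t'=v_t+(q/2)a_t+qZ_t .
\]
The cost depends only on the residue modulo $q$. Hence $\gamma_t$ is the same function of $(\mathbf w,\mathbf u_t,a_t)$ in both experiments.

Condition on $\mathbf w$, the learner's coins and all noise variables other than $Z_1,\dots,Z_T$. This fixes every $k_t$. The two interactions are then the same function of $(Z_t+k_t)_{t\in[T]}$ and of $(Z_t)_{t\in[T]}$, respectively. Let $\mathsf h(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. A unit shift of $P_Z$ has $\mathsf h^2=2M/S_M\le3/M^2$. By the triangle inequality, a shift by $k_t$ has $\mathsf h^2\le3(dq)^2/M^2$. The quantity $\mathsf h^2$ is subadditive over independent factors, and $\TV\le\mathsf h$. So the two experiments are within $\sqrt{3T}\,dq/M\le1/16$ in total variation. The sum $\sum_t\gamma_t$ lies in an interval of length $\eta T$, and hence
\begin{equation}\label{eq:transfer}
\EE\sum_t\gamma_t\le\EE'\sum_t\gamma_t+\frac{\eta T}{16}.
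\end{equation}

\medskip\noindent\textbf{Reduction from LWE.} Suppose that we are given $T$ challenge pairs $(\mathbf u_t,v_t)$. Replace each $v_t$ by a fresh uniform element of $\ZZ_q$ with probability $1-\eta$. Run the learner on the observations $y_t'$, sampling all remaining noise directly. Output $c(y_t')$ for a uniformly random $t\in[T]$. This takes polynomial time, up to a negligible error in sampling rational laws.

If the pairs are LWE pairs, this is the second experiment. The output then has mean $1/2-\EE'\sum_t\gamma_t/T$. If the pairs are uniform, then $v_t$ is uniform and independent of $a_t$, so the output has mean $1/2$. By Assumption~\ref{ass:lwe}, $\EE'\sum_t\gamma_t/T$ is negligible.

Since $\eta$ is at least an inverse polynomial in $d$, inequalities \eqref{eq:gain} and \eqref{eq:transfer} give $\EE\,\Reg(T)\ge\eta T/8$ for all large $d$. This holds on average over $\mathbf w$, and so it holds for some $\mathbf w$. Finally, $K-1\ge K/2$ and $M\le29dq\sqrt T$ give
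\[
\frac{\eta T}8\ge\min\Big\{\frac T8,\ \frac{K\sqrt T}{928\,dq^2}\Big\}.
\]
This proves (i).

\medskip\noindent\textbf{An inefficient learner.} Changing $a_t$ in \eqref{eq:real} changes the cost from $c(y_t)$ to $1-c(y_t)$. Each episode therefore reveals the cost of both actions. For each of the $q^{d-1}$ values of $\mathbf w$, fix an optimal map from $\mathbf u$ to actions. Exponential weights over these maps has expected regret at most $\sqrt{T(d-1)\log(q)/2}$, by Lemma~\ref{lem:aux}(vi). This proves (ii).\qed

\section{Auxiliary Results}

\begin{lemma}\label{lem:aux}
The following standard facts hold for every $\delta'\in(0,1)$.
\begin{enumerate}[(i)]
\item Let $x_i\in\RR^k$ be predictable. Let $X_i$ be martingale differences that lie in a fixed interval of length one. Put $\Lambda_m=\lambda I+\sum_{i\le m}x_ix_i^\top$. With probability at least $1-\delta'$, for all $m$,
\[
\Big\|\sum_{i\le m}X_ix_i\Big\|_{\Lambda_m^{-1}}^2\le\frac12\log\frac{(\det\Lambda_m/\lambda^k)^{1/2}}{\delta'} .
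\]
\item Let $X_i\in[0,\alpha]$ be adapted, with conditional means $m_i$. With probability at least $1-\delta'$, for all $m$,
\[
\sum_{i\le m}X_i\ge\frac12\sum_{i\le m}m_i-\alpha\log(1/\delta').
\]
\item A list of $m$ non-strict affine inequalities in $k$ real variables has at most $(m+1)^k$ truth patterns.
\item Let $X_1,\dots,X_m$ be martingale differences in a Euclidean space, with $\|X_i\|_2\le r$. With probability at least $1-\delta'$, we have $\|\sum_iX_i\|_2\le r\sqrt{2m\log(2/\delta')}$.
\item Consider $T$ convex losses on a ball of radius $r$, with subgradients of norm at most $r'$. Projected subgradient descent from the center, with step size $r/(r'\sqrt T)$, has regret at most $rr'\sqrt T$.
\item Exponential weights over $m$ experts with losses in $[0,1]$ has expected regret at most $\sqrt{T\log(m)/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is Theorem~1 of \citet{abbasi2011}. For (ii), use $e^{-u}\le1-u/2$ on $[0,1]$. It shows that $\exp(\sum_{i\le m}(m_i/2-X_i)/\alpha)$ is a supermartingale, and Ville's inequality applies. Part (iii) follows from the usual bound $\sum_{j\le k}\binom mj$ for hyperplane arrangements. Part (iv) follows from Theorem~3.5 of \citet{pinelis1994}. For (v) see \citet{zinkevich2003}, and for (vi) see Theorem~2.2 of \citet{cesabianchi2006}.
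\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi2011}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.

\bibitem[Agrawal and Devanur(2014)]{agrawal2014}
S.~Agrawal and N.~Devanur. Bandits with concave rewards and convex knapsacks. \emph{EC}, 2014.

\bibitem[Auer(2002)]{auer2002}
P.~Auer. Using confidence bounds for exploitation-exploration trade-offs. \emph{JMLR}, 3, 2002.

\bibitem[Bootle et~al.(2018)]{bootle2018}
J.~Bootle, C.~Delaplace, T.~Espitau, P.-A. Fouque, and M.~Tibouchi. LWE without modular reduction and improved side-channel attacks against BLISS. \emph{ASIACRYPT}, 2018.

\bibitem[Brafman and Tennenholtz(2002)]{brafman2002}
R.~Brafman and M.~Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. \emph{JMLR}, 3, 2002.

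\bibitem[Brakerski et~al.(2013)]{brakerski2013}
Z.~Brakerski, A.~Langlois, C.~Peikert, O.~Regev, and D.~Stehl\'e. Classical hardness of learning with errors. \emph{STOC}, 2013.

\bibitem[Bruna et~al.(2021)]{bruna2021}
J.~Bruna, O.~Regev, M.~J. Song, and Y.~Tang. Continuous LWE. \emph{STOC}, 2021.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cesabianchi2006}
N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[Curi et~al.(2020)]{curi2020}
S.~Curi, F.~Berkenkamp, and A.~Krause. Efficient model-based reinforcement learning through optimistic policy search and planning. \emph{NeurIPS}, 2020.

\bibitem[Diakonikolas et~al.(2023)]{diakonikolas2023}
I.~Diakonikolas, S.~Karmalkar, J.~Park, and C.~Tzamos. Distribution-independent regression for generalized linear models with oblivious corruptions. \emph{COLT}, 2023.

\bibitem[d'Orsi et~al.(2021)]{dorsi2021}
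T.~d'Orsi, G.~Novikov, and D.~Steurer. Consistent regression when oblivious outliers overwhelm. \emph{ICML}, 2021.

\bibitem[Golowich et~al.(2024)]{golowich2024}
N.~Golowich, A.~Moitra, and D.~Rohatgi. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. \emph{FOCS}, 2024.

\bibitem[He et~al.(2022)]{he2022}
J.~He, D.~Zhou, T.~Zhang, and Q.~Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. \emph{NeurIPS}, 2022.

\bibitem[Kakade et~al.(2020)]{kakade2020}
S.~Kakade, A.~Krishnamurthy, K.~Lowrey, M.~Ohnishi, and W.~Sun. Information theoretic regret bounds for online nonlinear control. \emph{NeurIPS}, 2020.

\bibitem[Kane et~al.(2022)]{kane2022}
D.~Kane, S.~Liu, S.~Lovett, and G.~Mahajan. Computational-statistical gap in reinforcement learning. \emph{COLT}, 2022.

\bibitem[Koenker and Bassett(1978)]{koenker1978}
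R.~Koenker and G.~Bassett. Regression quantiles. \emph{Econometrica}, 46, 1978.

\bibitem[Li et~al.(2022)]{li2022score}
G.~Li, J.~Li, A.~Kabra, N.~Srebro, Z.~Wang, and Z.~Yang. Exponential family model-based reinforcement learning via score matching. arXiv:2112.14195, 2022.

\bibitem[Li et~al.(2023)]{li2023double}
Z.~Li, B.~Liu, Z.~Yang, Z.~Wang, and M.~Wang. Double duality: Variational primal-dual policy optimization for constrained reinforcement learning. \emph{JMLR}, 24, 2023.

\bibitem[Lin et~al.(2026)]{lin2026}
M.~Q. Lin, A.~Magd, and S.~Vaswani. Provably efficient concave utility reinforcement learning with linear function approximation. arXiv:2611.34678, 2026.

\bibitem[Nabail et~al.(2026)]{nabail2026}
M.~Nabail, L.~K. Cheng, J.~Wang, and N.~Rhinehart. UBP2: Uncertainty-balanced preference planning for efficient preference-based reinforcement learning. arXiv:2606.19328, 2026.

\bibitem[Osband and Van~Roy(2014)]{osband2014}
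I.~Osband and B.~Van~Roy. Model-based reinforcement learning and the eluder dimension. \emph{NeurIPS}, 2014.

\bibitem[Pinelis(1994)]{pinelis1994}
I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22, 1994.

\bibitem[Regev(2009)]{regev2009}
O.~Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{Journal of the ACM}, 56, 2009.

\bibitem[Sinclair et~al.(2023)]{sinclair2023}
S.~R. Sinclair et~al. Hindsight learning for MDPs with exogenous inputs. \emph{ICML}, 2023.

\bibitem[Song et~al.(2021)]{song2021periodic}
M.~J. Song, I.~Zadik, and J.~Bruna. On the cryptographic hardness of learning single periodic neurons. \emph{NeurIPS}, 2021.

\bibitem[Song and Sun(2021)]{song2021pcmlp}
Y.~Song and W.~Sun. PC-MLP: Model-based reinforcement learning with policy cover guided exploration. \emph{ICML}, 2021.

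\bibitem[Sukhija et~al.(2023)]{sukhija2023}
B.~Sukhija, L.~Treven, C.~Sancaktar, S.~Blaes, S.~Coros, and A.~Krause. Optimistic active exploration of dynamical systems. \emph{NeurIPS}, 2023.

\bibitem[Wang and Li(2023)]{wang2023}
L.~Wang and P.~Li. Exploration in model-based reinforcement learning with randomized reward. arXiv:2301.03142, 2023.

\bibitem[Zahavy et~al.(2021)]{zahavy2021}
T.~Zahavy, B.~O'Donoghue, G.~Desjardins, and S.~Singh. Reward is enough for convex MDPs. \emph{NeurIPS}, 2021.

\bibitem[Zhao et~al.(2023)]{zhao2023}
H.~Zhao, J.~He, D.~Zhou, T.~Zhang, and Q.~Gu. Variance-dependent regret bounds for linear bandits and reinforcement learning: Adaptivity and computational efficiency. \emph{COLT}, 2023.

\bibitem[Zhou et~al.(2026)]{zhou2026}
C.~Zhou, C.~Zhang, W.~Bai, H.~Zhao, and H.~Qian. Primal-dual representation learning for low-rank constrained MDPs. arXiv:2610.30756, 2026.

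\bibitem[Zinkevich(2003)]{zinkevich2003}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.

\bibitem[Zou and Yuan(2008)]{zou2008}
H.~Zou and M.~Yuan. Composite quantile regression and the oracle model selection theory. \emph{Annals of Statistics}, 36, 2008.

\end{thebibliography}

\end{document}
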